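# Sharp Action Error Bounds for Generative Approximations of Wasserstein Gradient Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative solvers approximate a Wasserstein gradient flow by minimizing an action $J$ over paths of densities. Liu and Zhou bounded the resulting Kullback–Leibler (KL) error on $[0,T]$ by $\alpha e^{\gamma T}J$. For nonlinear diffusion, their constants depend on pointwise bounds for the generated density and its score. We determine when this dependence and the exponential factor can be removed. A KL bound with constants depending only on the exact solution holds if and only if the diffusion exponent satisfies $m\ge1$. For $m<1$ the optimal loss is one logarithm of the maximal density, and no loss occurs if the error is measured by the relative internal energy. For every $m>0$, the best constant in the latter estimate stays bounded as $T\to\infty$ if and only if the exact flow converges to a nondegenerate local minimizer. In general, for a convergent flow, its exponential growth rate is $2\max(-\lambda,0)$, where $\lambda$ is the lowest eigenvalue of the Wasserstein Hessian at the limit. We assume no convexity and no smallness of the interaction or of the action. We also obtain an error bound for the reparameterization-invariant geometric action along the whole path to equilibrium.

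## 1. Introduction

Diffusion, confinement and pairwise interaction are combined in the free energy

$$
\mathcal F(\rho)=\int_\Omega\big[\beta^{-1}U_m(\rho)+V\rho\big]\,dx+\frac12\int_\Omega\rho\,(W*\rho)\,dx. \tag{1}
$$

Here $\rho$ is a probability density and $\beta>0$. Linear diffusion corresponds to $U_1(s)=s\log s$. The function $U_m(s)=s^m/(m-1)$ gives porous medium diffusion for $m>1$ and fast diffusion for $0<m<1$. The **Wasserstein gradient flow (WGF)** of (1) is

$$
\partial_tq_t+\nabla\cdot(q_t\mathcal V[q_t])=0,\qquad q_0=\rho_0, \tag{2}
$$

where $\mathcal V[\rho]=-\nabla\mu[\rho]$ and $\mu[\rho]=\beta^{-1}U_m'(\rho)+V+W*\rho$.

A Lagrangian generative solver transports $\rho_0$ by a trainable velocity $\mathbf f$. The resulting densities $p_t$ are fitted to (2) by minimizing a Lagrangian form of the Dawson–Gärtner action [8]:

$$
J=\frac12\int_0^T\!\!\int_\Omega|\mathbf f_t-\mathcal V[p_t]|^2\,p_t\,dx\,dt. \tag{3}
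$$

Liu and Zhou base their GenWGP method on this loss. For a positive, regular exact solution they prove [17, Theorem 1]

$$
\sup_{t\le T}D_{\rm KL}(p_t\|q_t)\le\alpha e^{\gamma T}J. \tag{4}
$$

This estimate has two limitations. First, for $m\neq1$ the constants depend on $\sup p$, $\inf p$ and $\sup|\nabla\log p|$, which the loss does not control. Thus (4) does not show that a sequence of paths with $J\to0$ converges. Second, the method is designed to follow the flow to equilibrium, and (4) gives no information as $T\to\infty$. For the same reason it does not cover the geometric version of the method, which has no finite horizon.

**Main contributions.**

1. **Constants independent of the generated path.** For all $m\ge1$ we prove (4) with explicit constants that involve only the exact solution. For every $m>0$ the same holds for the relative internal energy (Theorem 1).
2. **A sharp threshold in the exponent.** For every $m<1$, paths of arbitrarily small action have arbitrarily large KL error. Under the constraint $p\le M$, the best constant has order $\log M$ (Theorem 2).
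3. **The optimal dependence on the horizon.** We characterize the flows for which the constant is independent of $T$ (Theorem 3) and find the optimal exponential rate (Theorem 4).
4. **An error bound for the geometric action.** For a flow converging to a nondegenerate local minimizer, the geometric loss controls the error at all recovered physical times (Theorem 5).

**Related work.**

**KL estimates for velocity matching.** For linear diffusion, such estimates were proved by Boffi and Vanden-Eijnden [1], Lu, Wu and Xiang [18], and Shen and Wang [20]. Their constants are independent of $T$ for linear Fokker–Planck equations [1] and for the two-dimensional vorticity equation [20]. The paper [20] also treats singular kernels, which we do not. Li and Liu [16, Theorem 3.5] recently obtained a bound with a factor $e^{CT}$ for $m=1$. Their Remark 3.7 leaves the porous medium case to a separate analysis.

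**Wasserstein estimates.** Residual bounds in Wasserstein distance follow from displacement semiconvexity [10] or from Lipschitz estimates for the solution operator [4]. Their growth in time is governed by those global constants, whereas ours is governed by the Hessian at one point.

**Relative energy.** Our basic identity adapts the relative energy computation of Lattanzio and Tzavaras [15]; see also [5]. For $m=1$ it is the modulated free energy identity of Bresch, Jabin and Wang [2], in the form used in [20]. Theorem 1 is an application of that method. The additional work in Theorems 3 and 4 is needed because the relative free energy has no sign and the path $p$ has no uniform regularity.

**Local stability.** Convergence near stable equilibria of McKean–Vlasov equations is studied in [7, 19], and linearization is used for uniform propagation of chaos in [9]. The spectral description of the Wasserstein Hessian appears in [13]. Convergence without convexity is studied through Łojasiewicz inequalities in [6].

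Section 2 fixes the setting. Sections 3 and 4 state the results on finite and infinite horizons. Section 5 gives examples and Section 6 concludes. The proofs are in the Appendix.

## 2. Background and Preliminaries

### 2.1. Exact solutions and admissible paths

**Assumption 1.** The domain $\Omega$ is either $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ or a bounded connected smooth domain with outer normal $\mathbf n$. The potentials $V,W$ are $C^2$, and $W$ is even. The solution $q$ of (2) is positive on $[0,T]\times\overline\Omega$, and $q,\partial_tq,\nabla q,\nabla^2q$ are continuous there. Its velocity $\mathbf v_t=\mathcal V[q_t]$ satisfies $\mathbf v_t\cdot\mathbf n=0$.

Boundary conditions are void on the torus. We write $C_W=\sup_{x,y\in\Omega}|\nabla W(x-y)|$.

A pair $(p,\mathbf f)$ is an **admissible path** on $[0,T]$ if:

- $p$ is continuous and positive on $[0,T]\times\overline\Omega$, and $p_0=\rho_0$;
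- on each closed interval of some finite partition of $[0,T]$, $p$ is $C^1$ and $\mathbf f,\nabla\mathbf f$ are continuous;
- $\partial_tp+\nabla\cdot(p\mathbf f)=0$ and $\mathbf f\cdot\mathbf n=0$.

This class contains the flows considered in [17, Theorem 1]. The conditions are qualitative: they justify integration by parts and enter none of our constants.

### 2.2. Relative energies

Put $U=\beta^{-1}U_m$ and $U(a|b)=U(a)-U(b)-U'(b)(a-b)\geq0$. The relative internal energy and the relative free energy are

$$
H(p|q)=\int U(p|q),\qquad E(p|q)=H(p|q)+\frac12\int(p-q)\,W*(p-q).
$$

Equivalently,

$$
E(p|q)=\mathcal F(p)-\mathcal F(q)-\int\mu[q](p-q). \tag{5}
$$

For $m=1$ we have $\beta H=D_{\rm KL}(p\|q)$, and for $m=2$ we have $\beta H=\|p-q\|_2^2$.

### 2.3. The Hessian at an equilibrium

The long-time results use uniform regularity of the exact solution.

**Assumption 2.** Assumption 1 holds for every $T$. The potentials are smooth, $q$ is smooth for $t>0$, $\inf_{t,x}q>0$, and $\sup_{t\ge1}\|q_t\|_{C^k}<\infty$ for every $k$.

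For smooth potentials, the derivative bounds follow from uniform upper and lower bounds on $q$ by parabolic regularity [14].

An **equilibrium** is a smooth density $\rho_\infty$, positive on $\overline\Omega$, for which $\mu[\rho_\infty]$ is constant. Let $\mathcal A\varphi=-\nabla\cdot(\rho_\infty\nabla\varphi)$ with Neumann conditions. On the space $L^2_0$ of mean-zero functions define

$$
\|g\|_{-1}^2=\int\rho_\infty|\nabla\mathcal A^{-1}g|^2,\qquad Q(g)=\int U''(\rho_\infty)g^2+\int g\,W*g .
$$

The lowest eigenvalue of the Wasserstein Hessian is

$$
\lambda=\lambda(\rho_\infty)=\inf_{0\ne g\in L^2_0}\frac{Q(g)}{\|g\|_{-1}^2}.
$$

We call $\rho_\infty$ a **nondegenerate local minimizer** if $\lambda>0$, and we write $\lambda_-=\max(-\lambda,0)$.

## 3. Error Bounds on a Finite Time Horizon

### 3.1. Removing the assumptions on the generated density

Set $k_m=2$ for $m\ge1$ and $k_m=4/m$ for $m<1$. Define

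$$
\gamma(t)=\big\|\big((1-m)\nabla\cdot\mathbf v_t\big)_+\big\|_\infty+\tfrac12k_m\beta\,\|q_t^{1-m}\|_\infty C_W^2 .
$$

**Theorem 1 (Path-independent bound).** *Let $m>0$ and let Assumption 1 hold. Every admissible path satisfies*

$$
H(p_t|q_t)\le e^{\int_0^t\gamma}\,J,\qquad 0\le t\le T .
$$

*If $m\ge1$, then also*

$$
D_{\rm KL}(p_t\|q_t)\le\beta\,\|q_t^{1-m}\|_\infty\,e^{\int_0^t\gamma}\,J .
$$

*Proof.* See Appendix A.1.

For $m=1$ this recovers the constants $\alpha=\beta$ and $\gamma=\beta C_W^2$ of [17]. For $m>1$ it removes all three pointwise bounds on $p$.

### 3.2. The obstruction for fast diffusion

**Theorem 2 (Sharp logarithmic loss).** *Let $0<m<1$, fix $T>0$, and let Assumption 1 hold.*

*(a) There is a sequence of admissible paths with $J\to0$ and $D_{\rm KL}(p_T\|q_T)\to\infty$.*

*(b) Let $K(M)$ be the least constant such that $\sup_{t\le T}D_{\rm KL}(p_t\|q_t)\le K(M)J$ for all admissible paths with $p\le M$. There are $c,C>0$ such that, for all large $M$,*

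$$
c\log M\le K(M)\le C\log M .
$$

*Proof.* See Appendix A.2.

The paths in (a) compress a small amount of mass towards a point. When $m<1$, the cost of doing so stays bounded however small the final radius is.

## 4. Error Bounds for Flows Converging to Equilibrium

### 4.1. The optimal dependence on the horizon

Let $C_T$ be the least constant such that

$$
\sup_{t\le T}H(p_t|q_t)\le C_T\,J
$$

for **all** admissible paths on $[0,T]$. It is finite by Theorem 1.

**Theorem 3 (Horizon-free criterion).** *Let $m>0$ and let Assumption 2 hold. Then $C_\infty:=\sup_TC_T$ is finite if and only if $q_t$ converges uniformly to a nondegenerate local minimizer.*

We write $C_T\asymp h(T)$ if $C_T/h(T)$ lies between two positive constants for all large $T$.

**Theorem 4 (Optimal growth).** *Let $m>0$, let Assumption 2 hold, and suppose that $q_t\to\rho_\infty$ uniformly. Then*

$$
\lim_{T\to\infty}\frac{\log C_T}{T}=2\lambda_- .
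$$

*If $\|q_t-\rho_\infty\|_\infty$ decays exponentially, which is automatic for $\lambda>0$, then:*

- *(a) $C_T\asymp1$ if $\lambda>0$;*
- *(b) $C_T\asymp e^{2|\lambda|T}$ if $\lambda<0$;*
- *(c) $cT\le C_T\le CT^3$ for large $T$ if $\lambda=0$;*
- *(d) $C_T\asymp T$ if $\lambda=0$ and $\rho_\infty$ is a local minimizer of $\mathcal F$ in the $L^1$ topology.*

*Proof of Theorems 3 and 4.* See Appendix A.3.

Section 5 shows that both ends of (c) are attained.

**Remark 1.** All lower bounds are proved for the error $\|p_t-q_t\|_1^2$. Hence both theorems remain true for any error measure lying between $c\|p-q\|_1^2$ and $CH(p|q)$. By Lemma 1 below, **this includes the KL divergence for every $m\ge1$**. The paths used for the lower bounds are arbitrarily small smooth perturbations of $q$. The rate $2\lambda_-$ therefore cannot be lowered by imposing the density and score bounds of [17].

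### 4.2. The geometric action and recovered physical time

Let $(p_\tau,\mathbf f_\tau)$ be admissible on $[0,\Theta]$, where $\tau$ is now an arbitrary curve parameter. Set

$$
\mathsf a(\tau)=\|\mathbf f_\tau\|_{L^2(p_\tau)},\qquad \mathsf b(\tau)=\|\mathcal V[p_\tau]\|_{L^2(p_\tau)} .
$$

Following [12, 17], define the geometric action and the recovered time by

$$
\widehat J=\int_0^\Theta\mathsf a\mathsf b\,d\tau+\mathcal F(p_\Theta)-\mathcal F(\rho_0),\qquad t(\tau)=\int_0^\tau\frac{\mathsf a}{\mathsf b}\in[0,\infty].
$$

We use the conventions $0/0=1$, $\mathsf a/0=\infty$ for $\mathsf a>0$, and $q_\infty=\rho_\infty$.

**Theorem 5 (Geometric error bound).** *Let Assumption 2 hold and let $q_t\to\rho_\infty$ uniformly. If $\lambda>0$, every admissible path satisfies*

$$
\sup_\tau H(p_\tau|q_{t(\tau)})\le C_\infty\widehat J \tag{6}
$$

*and*

$$
\sup_{t\in[0,\infty]}\ \inf_\tau H(p_\tau|q_t)\le C\Big(\widehat J+\big(\mathcal F(p_\Theta)-\mathcal F(\rho_\infty)\big)_+\Big), \tag{7}
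$$

*with $C$ independent of the path. If $\lambda\le0$, then (6) fails for every finite constant.*

*Proof.* See Appendix A.4.

Estimate (6) says that each generated density is accurate at its recovered time. Estimate (7) says that no part of the true trajectory is missed once the terminal energy is nearly optimal. For $m\ge1$ both hold for the KL divergence, with different constants.

## 5. Examples

### 5.1. Horizon-free cases

Suppose $\int g\,W*g\ge0$ on $L^2_0$, for instance $W=0$. Then every equilibrium has $\lambda>0$. Under Assumption 2 the flow converges (Lemma 3), so $C_\infty<\infty$ for arbitrary nonconvex $V$.

On the torus with $V=0$ and $\rho_\infty\equiv1$, Fourier expansion gives

$$
\lambda=\min_{k\in\mathbb Z^d\setminus\{0\}}4\pi^2|k|^2\big(m/\beta+\widehat W(k)\big).
$$

For flows converging to this state, the bound is horizon-free exactly when every factor $m/\beta+\widehat W(k)$ is positive.

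### 5.2. Broken translation symmetry

On the torus with $V=0$, let $\rho_\infty$ be nonconstant. Differentiating $\mu[\rho_\infty]=\text{const}$ gives $Q(\partial_i\rho_\infty)=0$. Thus $\lambda\le0$, and no horizon-free bound exists for a flow converging to $\rho_\infty$. If $\rho_\infty$ is a local minimizer approached exponentially fast, then $\lambda=0$ and $C_T\asymp T$. An example is obtained by starting at a nonconstant global minimizer; such minimizers exist for $m=1$ beyond a phase transition [3].

### 5.3. A degenerate saddle

**Proposition 1.** *Let $\Omega=\mathbb T^1$, $m=\beta=1$, and*

$$
\rho_0=\rho_\infty=1+\tfrac14\cos4\pi x+\tfrac14\cos6\pi x,\qquad V=-\log\rho_\infty,\qquad W=-\tfrac{16}9\cos2\pi x .
$$

*Then $\lambda=0$ and $C_T\asymp T^3$.*

*Proof.* See Appendix A.5.

## 6. Conclusion

The action controls the KL error without information on the generated density exactly when $m\ge1$. It controls the relative internal energy for all $m>0$. The Hessian at the limit determines whether the constant is bounded and, if it is not, its exponential rate.

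As in [17, Theorem 1], the exact solution is positive, the domain is bounded, and the loss is the continuous-time population loss. Free boundaries and sampling errors are not covered. The long-time constants depend on the exact trajectory and are not explicit.

## Appendix A. Proofs

For an admissible path, write

$$
g=p-q,\qquad \mathbf r=\mathbf f-\mathcal V[p],\qquad R(t)=\int p|\mathbf r|^2 ,
$$

so that $\int_0^TR=2J$. We abbreviate $H(t)=H(p_t|q_t)$ and $E(t)=E(p_t|q_t)$. The constants $c,C>0$ never depend on the path. The pressure $P(s)=\beta^{-1}s^m$ satisfies

$$
P'(s)=sU''(s),\qquad P(a)-P(b)-P'(b)(a-b)=(m-1)U(a|b). \tag{A.1}
$$

### A.1. Proof of Theorem 1

**Lemma 1.** *Let $p,q$ be positive continuous probability densities on $\overline\Omega$. Put $H=H(p|q)$ and $b_q=\beta\|q^{1-m}\|_\infty$.*

*(a) If $m\ge1$, then $D_{\rm KL}(p\|q)\le b_qH$. If $m<1$, then $D_{\rm KL}(p\|q)\le C_mb_q\log(e+\|p/q\|_\infty)H$.*

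*(b) $\|p-q\|_1^2\le k_mb_qH$.*

*(c) For bounded $\varphi$,*

$$
\Big|\int\varphi(p-q)\Big|\le C\big(\|\varphi\|_2\sqrt H+\|\varphi\|_\infty H\big),
$$

*where $C$ depends only on $m,\beta,\inf q$ and $\sup q$.*

*Proof.* We have $\beta H=\int q^m\psi_m(p/q)$ and $D_{\rm KL}=\int q\,\psi_1(p/q)$, where

$$
\psi_m(u)=u\,\frac{u^{m-1}-1}{m-1}-u+1,\qquad\psi_1(u)=u\log u-u+1 .
$$

For $m>1$, the inequality $(u^{m-1}-1)/(m-1)\ge\log u$ gives $\psi_m\ge\psi_1$. For $m<1$, the ratio $\psi_1/\psi_m$ extends continuously to $[0,\infty)$ and is $O(\log u)$ at infinity. This proves (a). Pinsker's inequality then gives (b) for $m\ge1$.

For $m\le1$,

$$
\psi_m''(u)=mu^{m-2}\ge m\min(u^{-1},u^{-2})\ge\frac{4m}{(1+u)^3}=\frac m2\Big(\frac{(u-1)^2}{1+u}\Big)''.
$$

Integrate twice from $u=1$, and use $\psi_m\ge\psi_1$ when $m>1$. For every $m>0$ we obtain

$$
\int\frac{(p-q)^2}{p+q}\le\frac{2b_q}{\min(m,1)}H .
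$$

Cauchy–Schwarz now gives (b) for $m<1$. For (c), use $(p-q)^2\le3\|q\|_\infty(p-q)^2/(p+q)$ on $\{p\le2q\}$, and $|p-q|\le3(p-q)^2/(p+q)$ on $\{p>2q\}$. ∎

**Lemma 2.** *Let $h=U'(p)-U'(q)$ and $\xi=h+W*g$. Then*

$$
H'=\int p\nabla h\cdot(\mathbf r-\nabla\xi)+(1-m)\int U(p|q)\,\nabla\cdot\mathbf v, \tag{A.2}
$$

$$
E'=\int p\nabla\xi\cdot(\mathbf r-\nabla\xi)+(1-m)\int U(p|q)\,\nabla\cdot\mathbf v+\int g\,\mathbf v\cdot\nabla W*g, \tag{A.3}
$$

$$
\frac{d}{dt}\mathcal F(p_t)=\int p\,(\mathbf r-\mathbf f)\cdot\mathbf f\le\min\Big(\frac R4,\ \frac R2-\frac12\int p|\mathbf f|^2\Big). \tag{A.4}
$$

*Proof.* The two continuity equations give

$$
\begin{aligned}
H'&=\int h\,\partial_tp-\int U''(q)\,g\,\partial_tq\\
&=\int p\nabla h\cdot(\mathbf f-\mathbf v)+\int\big(p\nabla h+g\nabla U'(q)\big)\cdot\mathbf v+\int P'(q)\,g\,\nabla\cdot\mathbf v .
\end{aligned}
$$

Here $\mathbf f-\mathbf v=\mathbf r-\nabla\xi$ and $p\nabla h+g\nabla U'(q)=\nabla(P(p)-P(q))$. Integration by parts and (A.1) prove (A.2).

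Since $W$ is even,

$$
\frac d{dt}\,\frac12\int g\,W*g=\int(\nabla W*g)\cdot\big(p(\mathbf f-\mathbf v)+g\mathbf v\big).
$$

Adding this to (A.2) gives (A.3). Finally, (A.4) follows from $\nabla\mu[p]=\mathbf r-\mathbf f$ and Young's inequality. ∎

*Proof of Theorem 1.* The first term in (A.2) is at most

$$
\frac14\int p\,|\mathbf r-\nabla W*g|^2\le\frac R2+\frac12C_W^2\|g\|_1^2 .
$$

By Lemma 1(b), $H'\le R/2+\gamma H$. Since $H(0)=0$, Grönwall's inequality and Lemma 1(a) finish the proof. ∎

### A.2. Proof of Theorem 2

The upper bound in (b) follows from Theorem 1 and Lemma 1(a). In the construction below, constants may depend on $T$.

**Step 1: A shrinking bump.** Choose $\theta\in(0,1)$ with $\theta\ge2m-1$ and $\sigma:=d(1-\theta)<1$. Put $b=2/(4-\sigma)$, so that $b>1/2$ and $b(2-\sigma)<1$. Fix a small ball $B(x_0,\ell_0)\Subset\Omega$. For $\zeta\in(0,1]$ let

$$
\ell(t)=\ell_0\Big(\frac{T+\zeta-t}{T+\zeta}\Big)^b .
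$$

The two inequalities for $b$ imply, uniformly in $\zeta$,

$$
\int_0^T\big(|\ell'|^2+\ell^{\sigma-2}\big)\,dt\le C. \tag{A.5}
$$

Let $G(y)=c_d\exp(-1/(1-|y|^2))\mathbf 1_{|y|<1}$ have mass one. Note that $G^{\theta/2}$ is smooth. The density $G_t=\ell^{-d}G((x-x_0)/\ell)$ solves the continuity equation with velocity $\mathbf w=(\ell'/\ell)(x-x_0)$, and $|\mathbf w|\le|\ell'|$ on its support.

Take a smooth $\chi:[0,T]\to[0,1]$ with $\chi(0)=0$ and $\chi=1$ on $[T/2,T]$. For $\eta\in(0,1/2]$ put $\eta_t=\eta\chi(t)$. Let $-\Delta\Psi_t=G_t-q_t$ with Neumann conditions, and define

$$
p=(1-\eta_t)q+\eta_tG_t,\qquad p\mathbf f=(1-\eta_t)q\mathbf v+\eta_tG_t\mathbf w+\eta_t'\nabla\Psi_t .
$$

This path is admissible. The last term vanishes for $t\ge T/2$. For $t\le T/2$ it is $O(\eta)$, because $\ell$ is then bounded below uniformly in $\zeta$.

**Step 2: The action.** Write $\tilde q=(1-\eta_t)q$ and $z=\eta_tG_t$. Since $p\ge z$ and $p\ge c$,

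$$
\int p|\mathbf f-\mathbf v|^2\le2\int z|\mathbf w-\mathbf v|^2+C\eta^2\le C\eta(1+|\ell'|^2).
$$

Recall that $\mathbf r=\mathbf f-\mathbf v+\nabla h+\nabla W*g$. The last term is $O(\eta)$. Moreover,

$$
\nabla h=U''(p)\nabla z+\big(U''(p)-U''(\tilde q)\big)\nabla\tilde q+\big((1-\eta_t)^{m-1}-1\big)\nabla U'(q).
$$

The third term is $O(\eta)$. The second is bounded by $C\min(1,z)$, so its squared $L^2(p)$ norm is at most $C\int z\le C\eta$. For the first, $2m-3\le\theta-2<0$ gives

$$
\int p\,U''(p)^2|\nabla z|^2\le C\int(1+z)^{2m-3}|\nabla z|^2\le C\int|\nabla z^{\theta/2}|^2\le C\eta^\theta\ell^{\sigma-2}.
$$

By (A.5), $J\le C\eta^\theta$ uniformly in $\zeta$.

**Step 3: The divergence.** Since $p\ge\tilde q$ and $p\ge z$, at time $T$ we have

$$
D_{\rm KL}(p_T\|q_T)\ge\int\tilde q\log\frac{\tilde q}q+\int z\log\frac zq\ge\eta\log\big(\eta\,\ell(T)^{-d}\big)-C\eta .
$$

For fixed $\eta$ this tends to infinity as $\zeta\to0$. Choosing first $\eta$ and then $\zeta$ small proves (a).

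We also have $\sup p\le C_1(1+\eta\,\ell(T)^{-d})$. For large $M$, take $\eta=1/2$ and choose $\zeta$ so that this bound equals $M$. Then $J\le C$ and $D_{\rm KL}(p_T\|q_T)\ge\frac12\log M-C$, which proves (b). ∎

### A.3. Proof of Theorems 3 and 4

Assumption 2 holds from now on, and constants are independent of $T$ unless indicated.

**Limit points.** The dissipation $\int q|\mathbf v|^2$ is integrable in time and has a bounded derivative for $t\ge1$, so it tends to zero. By interpolation, $\mathbf v_t$ and $\partial_tq_t$ tend to zero in every $C^k$. The set of limit points of $q_t$ is therefore nonempty and connected, and it consists of equilibria. Fix one of them, $\rho_\infty$, and put

$$
\varepsilon(t)=\|q_t-\rho_\infty\|_{C^2}.
$$

By interpolation, uniform convergence implies $\varepsilon\to0$, and exponential uniform convergence implies exponential decay of $\varepsilon$.

**Eigenfunctions.** Since $|\int g\,W*g|\le C\|g\|_{-1}\|g\|_2$,

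$$
Q(g)\ge c\|g\|_2^2-C\|g\|_{-1}^2\qquad(g\in L^2_0). \tag{A.6}
$$

Thus $Q$ is a closed semibounded form on the completion of $L^2_0$ in $\|\cdot\|_{-1}$, with compactly embedded domain $L^2_0$. The spectral theorem gives an orthonormal basis $g_j=\mathcal A\varphi_j$ and eigenvalues $\lambda=\lambda_1\le\lambda_2\le\dots\to\infty$ such that

$$
U''(\rho_\infty)g_j+W*g_j=\lambda_j\varphi_j+\text{const}. \tag{A.7}
$$

Elliptic bootstrapping shows that the $\varphi_j$ are smooth, with $\partial_{\mathbf n}\varphi_j=0$. They form an orthonormal basis of $H^1/\mathbb R$ for the inner product $\int\rho_\infty\nabla\varphi\cdot\nabla\varphi'$.

**Linearization.** The derivative at $q_t$ of the flux $\rho\mathcal V[\rho]=-\nabla P(\rho)-\rho\nabla(V+W*\rho)$ is

$$
\mathbf j_t[k]=-\nabla(P'(q)k)-k\nabla(V+W*q)-q\nabla W*k .
$$

By (A.1), the remainder is explicit:

$$
p\mathcal V[p]-q\mathbf v=\mathbf j_t[g]-(m-1)\nabla U(p|q)-g\nabla W*g. \tag{A.8}
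$$

If $\partial_{\mathbf n}\varphi=0$, then $\int\nabla\varphi\cdot\mathbf j_t[k]=\int k\,\Lambda_t\varphi$, where

$$
\Lambda_t\varphi=P'(q)\Delta\varphi-\nabla\varphi\cdot\nabla(V+W*q)+W*\nabla\cdot(q\nabla\varphi).
$$

Replace $q$ by $\rho_\infty$ and use $\nabla\mu[\rho_\infty]=0$. This gives

$$
\mathbf j_\infty[g_j]=-\lambda_j\rho_\infty\nabla\varphi_j,\qquad\Lambda_\infty\varphi=-U''(\rho_\infty)\mathcal A\varphi-W*\mathcal A\varphi. \tag{A.9}
$$

Comparing coefficients, and using $H^2$ regularity for $\mathcal A$, we also have

$$
\|(\Lambda_t-\Lambda_\infty)\varphi\|_\infty\le C\varepsilon\|\varphi\|_{C^2},\qquad\|(\Lambda_t-\Lambda_\infty)\varphi\|_2\le C\varepsilon\|\mathcal A\varphi\|_2. \tag{A.10}
$$

**Lemma 3.** *If a limit point $\rho_\infty$ has $\lambda>0$, then $\varepsilon$ decays exponentially. Moreover,*

$$
\|q_t-\rho_\infty\|_2^2\le C\big(\mathcal F(q_t)-\mathcal F(\rho_\infty)\big)\qquad\text{for all }t\ge0. \tag{A.11}
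$$

*Proof.* By (A.6) and $\lambda>0$, we have $Q(k)\ge c\|k\|_2^2$. Let $\rho=\rho_\infty+k$ be a density with $\|k\|_\infty\le\delta$. Taylor expansion gives

$$
\int k\,\mu[\rho]=Q(k)+O(\delta)\|k\|_2^2,\qquad\mathcal F(\rho)-\mathcal F(\rho_\infty)=\tfrac12Q(k)+O(\delta)\|k\|_2^2 .
$$

For small $\delta$, Poincaré's inequality yields

$$
c\|k\|_2^2\le\mathcal F(\rho)-\mathcal F(\rho_\infty)\le C\|k\|_2^2\le C'\int\rho|\nabla\mu[\rho]|^2 .
$$

So $\rho_\infty$ is an isolated equilibrium, and connectedness of the limit set gives $q_t\to\rho_\infty$. The same inequalities give exponential decay of the energy gap and of the $L^2$ distance. Interpolation gives exponential decay of $\varepsilon$.

They also prove (A.11) when $\|q_t-\rho_\infty\|_\infty<\delta$. The remaining times form a compact set. On it the energy gap is positive, since a zero gap forces $q$ to be stationary from then on. ∎

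The next lemma reduces the error to the relative free energy and finitely many moments. Its nonlinear remainders are bounded by $H$ itself, which is why no regularity bound on $p$ is needed.

**Lemma 4.** *There are $N$, $\delta_0>0$ and $C$ such that, for every admissible path, the moments $a_j=\int\varphi_j\,g$, $1\le j\le N$, satisfy*

$$
E'\le R/4+C\varepsilon H, \tag{A.12}
$$

$$
|a_j'+\lambda_ja_j|\le C\big(\sqrt R+\varepsilon\sqrt H+H\big), \tag{A.13}
$$

$$
H\le2E+C|a|^2\quad\text{whenever }H\le\delta_0^2. \tag{A.14}
$$

*In addition, at all times,*

$$
H\le C+J/2. \tag{A.15}
$$

*Proof.* We have $\|\mathbf v\|_{C^1}\le C\varepsilon$. Hence (A.3) and Lemma 1(b) give (A.12).

By (A.8),

$$
a_j'=\int p\,\mathbf r\cdot\nabla\varphi_j+\int g\,\Lambda_t\varphi_j+(m-1)\int U(p|q)\Delta\varphi_j-\int g\,\nabla\varphi_j\cdot\nabla W*g .
$$

The first term is $O(\sqrt R)$ and the last two are $O(H)$. By (A.7), (A.9) and (A.10), the second is $-\lambda_ja_j+O(\varepsilon\|g\|_1)$. This proves (A.13) for any fixed $N$.

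The family $\{W(y-\cdot):y\in\overline\Omega\}$ is compact in $H^1$. Given $\eta>0$, we can therefore choose $N$ so that, uniformly in $y$,

$$
W(y-\cdot)=c_0(y)+\sum_{j\le N}c_j(y)\varphi_j+w_y,\qquad\|w_y\|_2\le\eta,\quad|c_j(y)|+\|w_y\|_\infty\le C_N .
$$

Lemma 1(c) gives $\|W*g\|_\infty\le C_N|a|+C\eta\sqrt H+C_NH$, with $C$ independent of $\eta$. Hence

$$
H-E\le\tfrac12\|g\|_1\|W*g\|_\infty\le C_N|a|\sqrt H+C\eta H+C_NH^{3/2}.
$$

Choose $\eta$ small and then $\delta_0$ small. Young's inequality gives (A.14).

Finally, (A.4) gives $\mathcal F(p_t)\le\mathcal F(\rho_0)+J/2$. Since $p_t$ has mass one, $|H(t)-\mathcal F(p_t)|\le C$. This proves (A.15). ∎

**Step 1: Upper bounds.** Suppose $\varepsilon\to0$. Fix a number $\nu$ such that either $\nu>\lambda_-$, or $\nu=\lambda_-$ and $\varepsilon\in L^1(0,\infty)$. Put

$$
y=\sqrt H,\qquad\omega(t)^2=1+\int_0^te^{-2\lambda u}\,du .
$$

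Let $s\ge1$ be a time to be chosen. Theorem 1 gives $H+|E|+|a|^2\le C_sJ$ up to time $\min(s,T)$. For $t\ge s$, integrate (A.12), and apply variation of constants to (A.13) using $\lambda_j\ge\lambda$. Bound the term containing $\sqrt R$ by Cauchy–Schwarz. Whenever $y(t)\le\delta_0$, (A.14) gives

$$
y(t)\le C_s\omega(t)\sqrt J+C_0\Big(\int_s^t\varepsilon y^2\Big)^{1/2}+C_0\int_s^te^{-\lambda(t-u)}(\varepsilon y+y^2)(u)\,du. \tag{A.16}
$$

Here $C_0$ is independent of $s$, and we take $C_s\ge1$. For $t\le s$ the inequality holds with the integrals omitted.

In both cases for $\nu$, we can fix $s$ so large that

$$
C_0\sup_{t\ge s}\Big[\Big(\int_s^t\varepsilon(u)e^{-2\nu(t-u)}du\Big)^{1/2}+\int_s^t\varepsilon(u)e^{-(\lambda+\nu)(t-u)}du\Big]\le\frac12 .
$$

Define

$$
Z(t)=\max_{u\le t}e^{\nu(T-u)}y(u),\qquad K_T=C_s\max_{t\le T}e^{\nu(T-t)}\omega(t),\qquad B_T=C_0\int_0^Te^{-(\lambda+2\nu)u}du .
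$$

Multiply (A.16) by $e^{\nu(T-t)}$ and take the running maximum. As long as $Z(t)\le\delta_0$,

$$
Z(t)\le K_T\sqrt J+\tfrac12Z(t)+B_TZ(t)^2 .
$$

Put $\delta_T=\min(\delta_0,1/(4B_T))$. Then $Z(t)\le\delta_T$ implies $Z(t)\le4K_T\sqrt J$. Since $Z$ is continuous and $Z(0)=0$,

$$
4K_T\sqrt J<\delta_T\quad\Longrightarrow\quad\sup_{t\le T}H\le16K_T^2J. \tag{A.17}
$$

In the opposite case $1\le16K_T^2J/\delta_T^2$, and (A.15) bounds $H$ by a multiple of $K_T^2J/\delta_T^2$. Together the two cases give

$$
C_T\le CK_T^2(1+B_T)^2 .
$$

If $\nu>\lambda_-$, or if $\nu=\lambda_-$ and $\lambda\ne0$, then $K_T\le Ce^{\nu T}$ and $B_T\le C$. If $\nu=\lambda=0$, then $K_T\le C\sqrt{1+T}$ and $B_T\le CT$. We have proved

$$
C_T\le\begin{cases}C_\nu e^{2\nu T}&\text{for every }\nu>\lambda_-,\\ Ce^{2\lambda_-T}&\text{if }\varepsilon\in L^1\text{ and }\lambda\ne0,\\ C(1+T)^3&\text{if }\varepsilon\in L^1\text{ and }\lambda=0.\end{cases} \tag{A.18}
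$$

**Step 2: Degenerate local minimizers.** Suppose that $\lambda=0$, that $\varepsilon$ decays exponentially, and that $\mathcal F(\rho)\ge\mathcal F(\rho_\infty)$ whenever $\|\rho-\rho_\infty\|_1\le\delta$. We show that $C_T\le C(1+T)$.

Apply (A.17) to the restriction of the path to $[0,t]$. For some $c_0>0$,

$$
(1+t)^3J\le c_0\quad\Longrightarrow\quad H(t)\le C(1+t)J. \tag{A.19}
$$

We may therefore assume $(1+T)^3J>c_0$. By (A.15), we may also assume $(1+T)J\le c_1$, where $c_1\le c_0$ is a small constant chosen below.

Define $t_1\in[0,T)$ by $(1+t_1)^3J=c_0$. From (A.12) and (A.19),

$$
E(t_1)\le J/2+CJ\int_0^\infty(1+t)\,\varepsilon(t)\,dt\le CJ .
$$

For $t\ge t_1$ we have $\varepsilon(t)\le C(1+t_1)^{-3}\le CJ$. Put

$$
H_*(t)=H(p_t|\rho_\infty),\qquad E_*(t)=E(p_t|\rho_\infty)=\mathcal F(p_t)-\mathcal F(\rho_\infty).
$$

The differences $H-H_*$ and $E-E_*$ are affine in $p_t$, with coefficients uniformly of size $O(\varepsilon)$. They are therefore $O(J)$ for $t\ge t_1$. In particular, $E_*(t_1)\le CJ$ and $H_*(t_1)\le C(1+T)J$.

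As long as $\|p_t-\rho_\infty\|_1\le\delta$, we have $E_*(t)\ge0$, while (A.4) gives

$$
E_*(t)+\frac12\int_{t_1}^t\!\int p|\mathbf f|^2\le CJ .
$$

The continuity equation then yields

$$
\|W*(p_t-\rho_\infty)\|_\infty\le C\sqrt{H_*(t_1)}+C_W\int_{t_1}^t\!\int p|\mathbf f|\le C\sqrt{(1+T)J}.
$$

Hence $H_*\le E_*+C\sqrt{H_*}\sqrt{(1+T)J}$, and so $H_*\le C(1+T)J\le Cc_1$. The constant $C$ does not depend on $c_1$. For small $c_1$, Lemma 1(b) and continuity show that $\|p_t-\rho_\infty\|_1$ stays below $\delta$ on $[t_1,T]$. Thus $H\le C(1+T)J$ on all of $[0,T]$.

**Step 3: A slow perturbation.** In this step $\rho_\infty$ is any limit point. Let $s,L\ge1$, and assume that $\lambda\le0$ or $L=1$. Fix a smooth $\zeta:\mathbb R\to[0,1]$ vanishing on $(-\infty,0]$, with $\zeta(1)=1$. On $[0,s+L]$ put

$$
\chi(t)=e^{-\lambda(t-s-L)}\,\zeta\big((t-s)/L\big).
$$

Then $|\chi|\le C$, $|\chi'+\lambda\chi|\le C/L$ and $\chi(s+L)=1$. For $\eta$ below a fixed threshold, the path

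$$
p=q+\eta\chi g_1,\qquad p\mathbf f=q\mathbf v+\eta\chi'\rho_\infty\nabla\varphi_1
$$

is admissible. Its residual vanishes up to time $s$. Afterwards, (A.8) and (A.9) give

$$
p\mathbf r=\eta(\chi'+\lambda\chi)\rho_\infty\nabla\varphi_1+O(\eta\varepsilon+\eta^2).
$$

With $\bar\varepsilon=\sup_{[s,s+L]}\varepsilon$, it follows that

$$
J\le C\eta^2\big(L^{-1}+L\bar\varepsilon^2+L\eta^2\big),\qquad\|p_{s+L}-q_{s+L}\|_1=\eta\|g_1\|_1. \tag{A.20}
$$

Letting $\eta\to0$ gives

$$
C_{s+L}\ge\frac{c}{L^{-1}+L\bar\varepsilon^2}. \tag{A.21}
$$

**Step 4: An unstable perturbation.** Suppose that $\varepsilon\to0$ and $\lambda<0$. For a large fixed $s$, solve

$$
\partial_tk+\nabla\cdot\mathbf j_t[k]=0,\qquad\mathbf j_t[k]\cdot\mathbf n=0,\qquad k_s=g_1 .
$$

This is a linear, uniformly parabolic conormal problem with smooth coefficients and a smoothing nonlocal term. By standard linear theory [14], it has a solution in $C([s,\infty);L^2_0)$ that is smooth for $t>s$.

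We use a cone argument of the kind familiar from invariant manifold theory [11]. By (A.9) and (A.10), for smooth $h\in L^2_0$,

$$
\langle\partial_tk,h\rangle_{-1}=-Q(k,h)+O(\varepsilon)\|k\|_2\|h\|_2 .
$$

Split $k=k^0+k^\perp$, where $k^0$ is the spectral projection onto the finite-dimensional eigenspace of $\lambda$. The gap above this eigenvalue and (A.6) give

$$
Q(k^\perp)-\lambda\|k^\perp\|_{-1}^2\ge c\|k^\perp\|_2^2 .
$$

Define

$$
(X,Y,S)=e^{2\lambda(t-s)}\big(\|k^0\|_{-1}^2,\ \|k^\perp\|_{-1}^2,\ \|k^\perp\|_2^2\big).
$$

Testing with $h=k^0$ and $h=k^\perp$ yields

$$
(X-Y)'\ge2cS-C\varepsilon(X+S)=-C\varepsilon(X-Y)+2cS-C\varepsilon(Y+S).
$$

Since $Y\le CS$, the last two terms have nonnegative sum once $s$ is large. As $X(s)=1$ and $Y(s)=0$, we obtain $X(T)\ge\exp(-C\int_s^T\varepsilon)$. The coordinates of $k^0$ are $\int\varphi_jk$, so

$$
\|k_T\|_1^2\ge c\exp\Big(2|\lambda|T-C\int_0^T\varepsilon\Big).
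$$

Take a smooth $\chi$ equal to $0$ for $t\le s+1$ and to $1$ for $t\ge s+2$. For fixed $T\ge s+2$ and small $\eta$, the path

$$
p=q+\eta\chi k,\qquad p\mathbf f=q\mathbf v+\eta\big(\chi\,\mathbf j_t[k]+\chi'\rho_\infty\nabla\mathcal A^{-1}k\big)
$$

is admissible, and $p\mathbf r=\eta\chi'\rho_\infty\nabla\mathcal A^{-1}k+O_T(\eta^2)$. The leading term is supported in $[s+1,s+2]$. Hence $\limsup_{\eta\to0}J/\eta^2\le C$ with $C$ independent of $T$, and

$$
C_T\ge c\exp\Big(2|\lambda|T-C\int_0^T\varepsilon\Big). \tag{A.22}
$$

**Step 5: Proof of Theorem 3.** If $q_t$ converges to an equilibrium with $\lambda>0$, then Lemma 3 and (A.18) give $C_\infty<\infty$.

Conversely, suppose a limit point has $\lambda\le0$, and let $q_{s_n}\to\rho_\infty$ with $s_n\to\infty$. Since $\partial_tq\to0$ in $C^2$, we have $\sup_{[s_n,s_n+L]}\varepsilon\to0$ for each $L$. Then (A.21) gives $C_\infty\ge cL$ for every $L$. Thus $C_\infty<\infty$ forces $\lambda>0$ at every limit point, and Lemma 3 gives convergence. ∎

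**Step 6: Proof of Theorem 4.** The first line of (A.18) gives $\limsup T^{-1}\log C_T\le2\lambda_-$. For $\lambda\ge0$, (A.21) with $L=1$ gives $C_T\ge c$ for $T\ge2$. For $\lambda<0$, use (A.22) and $\int_0^T\varepsilon=o(T)$. This proves the limit.

Now let $\varepsilon$ decay exponentially. The upper bounds in (a)–(c) are (A.18), and the one in (d) is Step 2. The lower bounds in (a) and (b) follow from the estimates just used. For $\lambda=0$, (A.21) with $s=L=T/2$ gives $C_T\ge cT$ for large $T$. ∎

### A.4. Proof of Theorem 5

**Step 1: Proof of (6).** The chain rule gives

$$
\widehat J=\int_0^\Theta\Big(\mathsf a\mathsf b-\int p\,\mathbf f\cdot\mathcal V[p]\Big)d\tau\ge0 .
$$

We regularize the clock, adapting the proof of [17, Theorem 3]. For $\eta>0$ let $n_\eta=(\mathsf a+\eta)/(\mathsf b+\eta)$ and $t_\eta(\tau)=\int_0^\tau n_\eta$. In the time $t_\eta$ the path is admissible, with velocity $\mathbf f/n_\eta$ and action

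$$
J_\eta=\widehat J+\int_0^\Theta\frac{\eta^2(\mathsf a-\mathsf b)^2}{2(\mathsf a+\eta)(\mathsf b+\eta)}\,d\tau\le\widehat J+\frac\eta2\int_0^\Theta\max(\mathsf a,\mathsf b)\,d\tau .
$$

By Theorem 3, $H(p_\tau|q_{t_\eta(\tau)})\le C_\infty J_\eta$. As $\eta\downarrow0$, the function $n_\eta$ increases on $\{\mathsf a>\mathsf b\}$ and is at most $1$ elsewhere. Monotone and dominated convergence give $t_\eta(\tau)\to t(\tau)$. Since $t\mapsto q_t$ is continuous from $[0,\infty]$ to $C(\overline\Omega)$, (6) follows.

**Step 2: Proof of (7).** Put

$$
D=\widehat J+\big(\mathcal F(p_\Theta)-\mathcal F(\rho_\infty)\big)_+,\qquad\tau_*=\sup\{\tau:t(\tau)<\infty\},\qquad t_*=t(\tau_*).
$$

The clock maps $[0,\tau_*]$ continuously onto $[0,t_*]$, so (6) covers all $t\le t_*$. Suppose $t_*<\infty$, and write $p_*=p_{\tau_*}$ and $q_*=q_{t_*}$.

We claim that $\mathcal F(p_*)-\mathcal F(\rho_\infty)\le CD$. This is immediate if $\tau_*=\Theta$. Otherwise $t(\tau)=\infty$ for $\tau>\tau_*$. Then (6) and continuity give $H(p_*|\rho_\infty)\le C\widehat J$, and the claim follows from $|E|\le CH$.

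Let $e_*=\mathcal F(q_*)-\mathcal F(\rho_\infty)$. By (5),

$$
e_*=\mathcal F(p_*)-\mathcal F(\rho_\infty)-\int\big(\mu[q_*]-\mu[\rho_\infty]\big)(p_*-q_*)-E(p_*|q_*).
$$

Lemma 1(c), (6) and (A.11) give $e_*\le CD+C\sqrt{e_*D}$, so $e_*\le CD$. Since the energy decreases along $q$, (A.11) gives $\|q_t-q_*\|_2^2\le CD$ for all $t\in[t_*,\infty]$. Finally,

$$
H(p_*|q_t)=H(p_*|q_*)+H(q_*|q_t)+\int\big(U'(q_*)-U'(q_t)\big)(p_*-q_*).
$$

Each term is at most $CD$, the last by Lemma 1(c). This proves (7).

**Step 3: Failure for $\lambda\le0$.** Use the path of Step 3 in Appendix A.3, with $\Theta=s+L$. Fix $L$, then a small $\eta\le1/L$, and then take $s$ large. By (A.20) and $\mathsf a\mathsf b\le(\mathsf a^2+\mathsf b^2)/2$,

$$
\widehat J\le J\le C\eta^2/L .
$$

On $[0,s]$ we have $\mathsf a=\mathsf b$, so $t(\Theta)\ge s$. Since $q_t$ converges, for large $s$ we have $\|p_\Theta-q_{t(\Theta)}\|_1\ge\frac\eta2\|g_1\|_1$. Any constant in (6) must therefore be at least $cL$, and $L$ is arbitrary. ∎

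### A.5. Proof of Proposition 1

Write $\rho=\rho_\infty$. Since $W*\rho=0$, it is an equilibrium. The functions $\cos2\pi x$ and $\sin2\pi x$ have mean zero and are orthogonal in $L^2(\rho)$. Their squared norms are $9/16$ and $7/16$. Moreover,

$$
Q(g)=\int\frac{g^2}\rho-\frac{16}9\Big[\Big(\int g\cos2\pi x\Big)^2+\Big(\int g\sin2\pi x\Big)^2\Big].
$$

By Bessel's inequality, $Q\ge0$, with kernel spanned by $h=\rho\cos2\pi x$. Thus $\lambda=0$, and Theorem 4(c) gives the upper bound. Since $\int h^3/\rho^2=1/32$,

$$
\mathcal F(\rho+zh)-\mathcal F(\rho)=-z^3/192+O(z^4). \tag{A.23}
$$

**Step 1: A Łojasiewicz-type inequality.** Let $g=zh+k\in L^2_0$, with $k\perp h$ in $L^2$ and $\|g\|_\infty\le\delta$. Let $\Pi$ subtract the mean, and put

$$
M=\Pi\mu[\rho+g]=\Pi\Big(\frac k\rho+W*k-\frac{g^2}{2\rho^2}+O(|g|^3)\Big).
$$

The operator $k\mapsto\Pi(k/\rho+W*k)$ on $L^2_0$ is self-adjoint. It is a compact perturbation of a coercive operator, and its kernel is $\mathbb Rh$. It is therefore bounded below on $h^\perp$. Using this, and also testing $M$ against $h$, we find

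$$
\|k\|_2\le C\big(\|M\|_2+z^2+\delta\|k\|_2\big),\qquad\int hM=-\frac{z^2}{64}+O\big(\delta z^2+\delta\|k\|_2\big).
$$

For a small fixed $\delta$ these imply $z^2+\|k\|_2\le C\|M\|_2$. Hence

$$
|\mathcal F(\rho+g)-\mathcal F(\rho)|\le C\big(\|k\|_2^2+|z|^3\big)\le C\|M\|_2^{3/2}.
$$

**Step 2: Escape time.** Consider the gradient flow starting from $\rho+z_0h$, with $z_0>0$ small. It is global, smooth and positive, because $m=1$ and the drift is smooth and bounded. Let $e(t)$ be the amount by which its energy lies below $\mathcal F(\rho)$. By (A.23), $e(0)\ge cz_0^3$.

While the solution stays within $\delta$ of $\rho$ in $L^\infty$, Step 1 and Poincaré's inequality give $e'\ge c\|M\|_2^2\ge ce^{4/3}$. The distance therefore reaches $\delta$ by time $C_2/z_0$, for some constant $C_2$. Up to that moment, parabolic regularity bounds the $C^1$ norm independently of $z_0$. So the $L^1$ distance from $\rho$ is then at least a fixed $c>0$.

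**Step 3: The path.** For large $T$ take $z_0=2C_2/T$. On $[0,T/2]$ set

$$
z(t)=2z_0t/T,\qquad p=\rho+zh,\qquad p\mathbf f=z'\rho\nabla\mathcal A^{-1}h .
$$

On $[T/2,T]$ follow the gradient flow of Step 2. Since $\mathbf j_\infty[h]=0$, the residual is $O(|z'|+z^2)$ on the first interval, and it vanishes on the second. Thus

$$
J\le C\big(z_0^2/T+Tz_0^4\big)\le CT^{-3},\qquad\sup_{t\le T}\|p_t-\rho\|_1\ge c .
$$

By Lemma 1(b), $C_T\ge cT^3$. ∎
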